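# The Sample Complexity of Off-policy Evaluation for Arbitrary Reward Classes, up to a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in contextual bandits when the expected reward is known to lie in a given class of functions, and ask which classes make evaluation possible from a small sample. We assume finite context and action sets, rewards in $[0,1]$, and a known context distribution and logging policy. We assume no convexity, no entropy bound and no overlap between the policies. We define a number $d$ through means and variances of a single logged record, and prove that the sample complexity lies between $\sqrt d/29$ and $7d$. Both ends are attained up to constants. Apart from logarithms, no quantity that depends only on differences of reward functions can narrow this gap. The upper bound is achieved by a mixture of importance-weighted averages, so whatever accuracy any estimator achieves with $n$ records, such averages achieve with $O(n^2)$ records. When an adversary may alter a fixed fraction of the rewards, a related quantity determines the sample complexity up to constant factors in the sample size and in that fraction. The results are statistical, and we make no claim of computational efficiency.

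## 1 Introduction

In a contextual bandit, a system sees a context, chooses an action, and learns the reward of that action only. *Off-policy evaluation* uses records produced by a *logging policy* to estimate the expected reward of a *target policy*. The standard tools are inverse propensity scoring (IPS) [13], the direct method (DM), which plugs in a reward model, and their doubly robust (DR) combination [6].

For unrestricted rewards the problem is well understood. Li et al. [18] and Ma et al. [19] treat multi-armed bandits. Wang, Agarwal and Dudík [24] show that IPS is minimax optimal up to constants when contexts rarely repeat. Large importance weights can therefore be overcome only by knowing something about the rewards, and their SWITCH estimator is one way to use such knowledge. This leaves a basic question: *which knowledge about the rewards is enough?*

The natural way to state such knowledge is a class $\mathcal F$ containing the expected reward function. For convex classes, the difficulty is governed by a hardest pair of instances [5, 22], and weighting estimators have strong guarantees [10, 20]. This theory extends to unions of $J$ convex sets at a cost logarithmic in $J$ [2, 14]; see [26] for related results on policy optimization. Many reward classes, such as sparse models, low-rank models and neural networks, are not convex. For a general class, the hardest pair can be far too optimistic. The convex hull and the entropy of the class can both be far too pessimistic.

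Two general criteria are classical. The first, going back to Kraft [16], is exact, but it asks for the total variation distance between mixtures of $n$-fold product measures, which essentially restates the problem. The second, due to Le Cam and Schwartz [17], is topological and concerns consistency only. In property testing, Blais and Yoshida [1] give a qualitative description of what can be tested from a constant number of samples. To our knowledge, no criterion based on a single record was known to determine the sample complexity for every class, even up to a polynomial. This paper makes the following contributions, for finite context and action sets and bounded rewards.

1. We define the *confusion number* $d$ and prove that the sample complexity lies between $\sqrt d/29$ and $7d$ for every reward class, given the context distribution and the logging policy. The required accuracy may vary with the reward function, so the result covers adaptive estimation. We show that the square is unavoidable.
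2. We give an estimator, MIX, that attains the upper bound using only averages of the same form as IPS, DR and SWITCH. A variant does not need the context distribution.
3. We show that the square disappears when the estimator must tolerate corruption of a fixed fraction of the rewards, up to a constant factor in that fraction.
4. We extend the first result to unknown logging policies and to episodic problems with discrete rewards, at a cost logarithmic in the number of possible outcomes.

**Symbols and notations.** Contexts $x\in\mathcal X$ have distribution $\mathcal D_x$, and actions are $a\in\mathcal A$. Both sets are finite, and their sizes do not enter the bounds of Theorems 1–3. The logging and target policies are $\mu(a|x)$ and $\pi(a|x)$. We put $\nu(x,a)=\mathcal D_x(x)\mu(a|x)$, $\langle w,h\rangle=\mathbb E_\nu[wh]$ and $\|w\|^2=\langle w,w\rangle$. A record is a triple $(x,a,r)$ with $(x,a)\sim\nu$ and $r\in[0,1]$. The reward function $f(x,a)=\mathbb E[r|x,a]$ lies in a known set $\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$, and the reward distribution is otherwise arbitrary. The value of the target policy is $v(f)=\sum_{x,a}\mathcal D_x(x)\pi(a|x)f(x,a)$. We write $P_f$ for the law of a record with *Bernoulli* rewards of mean $f$, and $\mathbb E_f$, $\operatorname{Var}_f$ for moments under $P_f$. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant.

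## 2 Main results

We state and discuss the results here. All proofs are in the appendices.

### 2.1 The limit of off-policy evaluation with a reward class

Fix $\mathcal D_x,\mu,\pi,\mathcal F$ and an *accuracy profile* $\varepsilon:\mathcal F\to[0,\infty)$. A constant profile gives the minimax problem. A varying profile can demand, for example, a small error when a reward model is correct and a larger error otherwise.

The *sample complexity* $n^*$ is the smallest $n\ge1$ for which some estimator $\hat v$, given $n$ iid records, satisfies

$$\Pr\big(|\hat v-v(f)|\le\varepsilon(f)\big)\ge0.9$$

for every $f\in\mathcal F$ and every reward distribution with mean $f$.

Call an ordered pair $(f,g)$ in $\mathcal F$ *separated* if $v(f)+\varepsilon(f)<v(g)-\varepsilon(g)$. No single answer is acceptable for both members of such a pair.

A *score* is a function $\varphi(x,a,r)=u(x,a)+w(x,a)\,r$ with values in $[0,1]$. After rescaling, each of IPS, DM, DR and SWITCH with a fixed reward model is the sample average of one score, with weight $w$ and control variate $u$. The *margin* of a score on a pair is

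$$\Gamma_\varphi(f,g)=\mathbb E_g\varphi-\mathbb E_f\varphi-\operatorname{Var}_f\varphi-\operatorname{Var}_g\varphi .$$

**Definition.** A finitely supported distribution $\Lambda$ on separated pairs is *$m$-confusable* if

$$\mathbb E_{(f,g)\sim\Lambda}\exp\big(m\,\Gamma_\varphi(f,g)\big)\le e\qquad\text{for every score }\varphi. \tag{1}$$

The *confusion number* $d\in[1,\infty]$ is the supremum of all $m$ for which an $m$-confusable $\Lambda$ exists.

Since $\Gamma_\varphi\le1$, every $\Lambda$ is 1-confusable. If there is no separated pair we set $d=1$. Propositions 1 and 2 and Theorem 3 assume that such a pair exists.

Condition (1) says that no score chosen in advance is likely to tell $f$ from $g$. Each individual pair may still be easy to distinguish. The condition is linear in $\Lambda$, and it involves no product measures.

**Theorem 1** (Sample complexity). *For all finite $\mathcal X,\mathcal A$, all $\mathcal D_x,\mu,\pi$, every class $\mathcal F$ and every profile $\varepsilon$,*

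$$\frac{\sqrt d}{29}\;\le\;n^*\;\le\;7d .$$

Thus a family of evaluation problems has polynomial sample complexity if and only if its confusion numbers are polynomial. The profile is the same on both sides, with no constant lost in the accuracy.

The lower bound is the surprising part. An estimator can exploit interactions of any order among its $n$ records, while (1) concerns one record. The proof shows that these interactions can only serve to choose among $2^{O(n)}$ scores. The count is small because the reward function affects only the reward bits, and not the contexts or actions. Enumerating all labelings of an unlabeled sample is a device from learning theory [12]. We combine it with an interpolation argument and a variance identity for U-statistics [11].

When rewards are noisy, $d$ has a geometric meaning.

**Proposition 1** (Geometry). *Suppose every $f\in\mathcal F$ takes values in $[\frac14,\frac34]$ on the support of $\nu$. Let $d_2$ be the supremum of all $m$ for which some finitely supported $\Lambda$ on separated pairs satisfies*

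$$\mathbb E_\Lambda\exp\langle w,g-f\rangle\le\exp\big(1+\|w\|^2/m\big)\qquad\text{for all }w\in\mathbb R^{\mathcal X\times\mathcal A}.$$

*Then $\frac38d_2\le d\le\frac12d_2$.*

The modulus of continuity of Donoho and Liu [5] looks for two separated functions whose difference is small in norm. For a general class, one looks instead for a *random* separated pair whose difference is subgaussian with a small variance parameter.

**Proposition 2** (Both ends are attained).

*(a) If $\mathcal F$ is a union of $J$ convex sets and $\varepsilon$ is constant on each, then $n^*\ge d/(7+14\log J)$.*

*(b) For every $N$, there is a problem with $d\ge12N$ and $n^*\le C\sqrt N$.*

*(c) For every $N\ge2$, there are two problems with the same $\mathcal D_x,\mu,\pi$, the same constant $\varepsilon$, and the same set of differences $\{g-f:(f,g)\text{ separated}\}$. One has $n^*\le C\sqrt N\log^2N$, and the other has $n^*>N$.*

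Part (a) shows that $n^*$ is of order $d$ for convex classes and constant accuracy, in line with the known theory [2, 14, 22]. Part (b) uses repeated contexts, as in uniformity testing [21]. Part (c) uses moment matching, as in [3]. It shows that the square is a limit on every modulus computed from differences, and is not special to our definition.

### 2.2 Adaptive estimation with a mixture of scores

SWITCH commits to one score. For a general class, we use a distribution over scores to rule out reward functions.

Let $0<\delta\le\frac12$ and $m=n/(2\log(2/\delta))$. If $m>d$, a minimax argument gives a probability measure $q$ on scores such that

$$\int\exp\big(m\,\Gamma_\varphi(f,g)\big)\,q(d\varphi)\ge e\qquad\text{for every separated pair }(f,g). \tag{2}$$

This measure does not depend on the data. For each $f\in\mathcal F$, compute

$$W_f^\pm=\int\exp\Big(\pm\sum_{i=1}^n\big(\varphi(x_i,a_i,r_i)-\mathbb E_f\varphi\big)-n\operatorname{Var}_f\varphi\Big)\,q(d\varphi).$$

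Keep the functions that neither statistic rejects, and report

$$\widehat{\mathcal F}=\{f\in\mathcal F:\ W_f^+<2/\delta,\ W_f^-<2/\delta\},\qquad \hat v_{\rm MIX}=\sup_{f\in\widehat{\mathcal F}}\big(v(f)-\varepsilon(f)\big),$$

with $\hat v_{\rm MIX}=0$ if $\widehat{\mathcal F}$ is empty.

**Theorem 2.** *If $0<\delta\le\frac12$ and $n>2d\log(2/\delta)$, then a measure $q$ satisfying (2) exists. For every $f\in\mathcal F$ and every reward distribution with mean $f$,*

$$\Pr\big(|\hat v_{\rm MIX}-v(f)|\le\varepsilon(f)\big)\ge1-\delta .$$

Together with Theorem 1, this gives a universality statement. *If any estimator attains a profile $\varepsilon$ with $n$ records, then MIX attains the same profile with $O(n^2)$ records.*

For constant $\varepsilon\le\frac12$, these results also bound the mean squared error used in [24]. An error of at most $\varepsilon^2/10$ requires $n\ge\sqrt d/29$, by Markov's inequality. Clipping MIX to $[0,1]$ gives an error of at most $2\varepsilon^2$ once $n>2d\log(2/\varepsilon^2)$.

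The construction combines Robbins' method of mixtures [23], used for off-policy confidence sequences in [15], with the additive detectors of Goldenshluger, Juditsky and Nemirovski [9]. What is new is that such a mixture always suffices, up to the square.

**Unknown context distribution.** MIX can be run with the empirical distribution of the logged contexts in place of $\mathcal D_x$.

**Corollary 1.** *Fix $\mu,\pi,\mathcal F$ and a constant $\varepsilon$, and let $\bar d$ be the supremum of $d$ over all context distributions. If $0<\delta\le\frac12$ and $n>2\bar d\log(2/\delta)$, this version of MIX has error at most $\varepsilon+\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-2\delta$, for every $\mathcal D_x$. Any estimator with error at most $\varepsilon$ with probability $0.9$ for every $\mathcal D_x$ needs $n\ge\sqrt{\bar d}/29$.*

### 2.3 Corrupted rewards remove the square

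The estimator behind Proposition 2(b) relies on the few records that share a context, so a few altered rewards can defeat it. A similar effect is known in robust mean testing [4]. We show that, for every class, the gap closes once robustness is required.

Let $0<\eta<1$. An adversary inspects the log and replaces at most $\eta n$ rewards by other values in $[0,1]$. Let $n^*_\eta$ be the smallest $n$ for which some deterministic estimator is, with probability at least $0.9$, within $\varepsilon(f)$ of $v(f)$ under every such replacement. As before, this must hold for all instances. For $\gamma>0$, define $c_\gamma\in[0,\infty]$ by

$$e^{-c_\gamma}=\inf_\Lambda\ \max_{w:\mathcal X\times\mathcal A\to[-1,1]}\ \Lambda\big(\langle w,g-f\rangle\ge\gamma\big),$$

where $\Lambda$ ranges over finitely supported distributions on separated pairs. This is the logarithm of a fractional covering number, of the kind Feldman uses for statistical queries [8].

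**Theorem 3.** *In the setting of Theorem 1, for every $0<\eta<1$,*

$$\frac{c_{\eta/4}-\log(9/\eta)}{2}\;\le\;n^*_\eta\;\le\;\Big\lceil\frac{8\,(c_{3\eta}+4)}{\eta^2}\Big\rceil .$$

The upper bound is attained by a minimum-distance rule in the style of Yatracos [25], based on averages $\frac1n\sum_iw(x_i,a_i)r_i$. So if any estimator tolerates corruption $\eta$ with $n$ records, importance weighting tolerates $\eta/12$ with $O\big((n+\log(1/\eta))/\eta^2\big)$ records. For fixed $\eta$, this is linear in $n$.

### 2.4 Unknown logging policies and episodic problems

Theorem 1 is a case of a statement about general statistical models. Let a record be a pair $(z,y)$ from finite sets, where $y$ takes $K\ge2$ values. Let $(P_f)_{f\in\mathcal F}$ be any family of laws with a common marginal for $z$, and let $v$ be any real function on $\mathcal F$. Define $n^*$ and $d$ as before, with all $[0,1]$-valued functions of $(z,y)$ as scores.

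**Theorem 4.** *In this setting,*

$$\sqrt{\frac{d}{800\log_2K}}\;\le\;n^*\;\le\;7d .$$

Suppose rewards are binary and the logging policy is unknown. Take $z=x$ and $y=(a,r)$, and let $\mathcal F$ index any set of pairs of a logging policy and a reward function. Then $K=2|\mathcal A|$.

For episodes of length $H$ with $S$ possible observations per step and binary rewards, take $z$ constant and let $y$ be the whole trajectory. Then $\log_2K=H\log_2(2S|\mathcal A|)$. The theorem then applies to any class of fully or partially observed environments.

## 3 Conclusion

We showed that one number, defined from a single record, determines up to a square the sample complexity of off-policy evaluation for any reward class in a finite contextual bandit with bounded rewards. A random pair of reward functions certifies hardness. If no such pair exists, a mixture of importance-weighted averages performs the evaluation. We have not given a constant-factor formula for general classes with uncorrupted logs, and Proposition 2(c) shows that one would have to use more than differences of reward functions. Finding classes for which the measure $q$ can be computed efficiently also remains open.

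## A Lower bounds in Theorems 1 and 4

Theorem 1 allows Bernoulli rewards, and every $[0,1]$-valued function of $(x,a,r)$ with $r\in\{0,1\}$ is a score. It therefore suffices to prove the lower bound of Theorem 4, and then take $z=(x,a)$, $y=r$ and $K=2$.

Let $\hat v$ attain the profile $\varepsilon$ with $n$ records, and let $\Lambda$ be $m$-confusable with $m>0$. We prove that $m\le800\,n^2\log_2K$.

**Step 1: a test.** Draw $(f,g)\sim\Lambda$, then a sample $S'\sim P_f^n$, and put $\theta=\hat v(S')$. For $k\ge n$, let $h_k(o_1,\dots,o_k)$ be the average of $\mathbf 1(\hat v>\theta)$ over all ordered choices of $n$ of the $k$ records. This function is symmetric and $[0,1]$-valued, and it depends on $(f,g)$ only through $\theta$.

For $t\in[0,1]$, let $M_t=(1-t)P_f+tP_g$, and let

$$A(t)=\mathbb E\,h_k(O_1,\dots,O_k),$$

where the $O_i$ are iid from $M_t$ given $(f,g,S')$. The expectation includes $(f,g,S')$. The function $A$ is a polynomial that does not depend on $k$.

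At $t=0$ we compare two conditionally iid copies of $\hat v$, so $A(0)\le\frac12$. At $t=1$, both estimates are accurate with probability at least $0.81$, and then

$$\theta\le v(f)+\varepsilon(f)<v(g)-\varepsilon(g)\le\hat v .$$

Hence

$$A(1)-A(0)\ge0.31 . \tag{3}$$

**Step 2: the derivative.** Fix $t\in(0,1)$. For $n<k\le2n$, define the random score

$$\psi_k(o)=h_k(O_1,\dots,O_{k-1},o).$$

Differentiating the product measure and using the symmetry of $h_k$ gives

$$A'(t)=k\,\mathbb E\big[\mathbb E_g\psi_k-\mathbb E_f\psi_k\big]. \tag{4}$$

**Step 3: these scores have small variance.** Condition on $(f,g,S')$, and abbreviate $h_k=h_k(O_1,\dots,O_k)$. The statistic $h_k$ is the average of its $k$ leave-one-out versions. By symmetry, $\mathbb E[h_kh_{k-1}]=\mathbb E[h_k^2]$. Since $h_{k-1}$ does not depend on $O_k$,

$$\mathbb E\operatorname{Var}_{M_t}\psi_k\le\mathbb E(h_k-h_{k-1})^2=\mathbb Eh_{k-1}^2-\mathbb Eh_k^2 .$$

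The sum over $k=n+1,\dots,2n$ telescopes to $\mathbb Eh_n^2-\mathbb Eh_{2n}^2$. This is at most $\operatorname{Var}(h_n)\le\frac14$, because $\mathbb Eh_{2n}=\mathbb Eh_n$.

Let $b=\min(t,1-t)$. Variance is concave in the law, so $\operatorname{Var}_{M_t}\ge b\,(\operatorname{Var}_f+\operatorname{Var}_g)$. Removing the conditioning, we obtain

$$\sum_{k=n+1}^{2n}V_k\le\frac1{4b},\qquad\text{where }V_k=\mathbb E\big[\operatorname{Var}_f\psi_k+\operatorname{Var}_g\psi_k\big]. \tag{5}$$

**Step 4: there are few of these scores.** Fix $\lambda\in(0,1]$. The score $\lambda\psi_k$ is determined by $S'$ and $O_1,\dots,O_{k-1}$, which together contain at most $3n-1$ records. The $z$-parts of these records are independent of $(f,g)$, because all the laws involved have the same $z$-marginal.

Given the $z$-parts, the pair still has law $\Lambda$, and $\lambda\psi_k$ belongs to a fixed list of at most $K^{3n-1}$ scores. Bounding the selected term by the sum over the list and applying (1) gives

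$$\mathbb E\exp\big(m\,\Gamma_{\lambda\psi_k}(f,g)\big)\le e\,K^{3n-1}.$$

By Jensen's inequality, $\mathbb E\,\Gamma_{\lambda\psi_k}(f,g)\le B/m$, where $B=1+(3n-1)\log K$. By (4), this reads

$$\frac{\lambda A'(t)}{k}-\lambda^2V_k\le\frac Bm . \tag{6}$$

**Step 5: integration.** Put $\alpha=nB/m$, and suppose first that $\alpha\le\frac12$. Choose $\lambda=2\sqrt{\alpha b}\le1$. Divide (6) by $\lambda$, sum over $k$, and use (5):

$$A'(t)\sum_{k=n+1}^{2n}\frac1k\le\frac\alpha\lambda+\frac\lambda{4b}=\sqrt{\alpha/b}.$$

The sum on the left is at least $\frac12$, so $A'(t)\le2\sqrt{\alpha/b}$. Since $\int_0^1\min(t,1-t)^{-1/2}dt=2\sqrt2$, inequality (3) gives $0.31\le4\sqrt{2\alpha}$. Hence $\alpha\ge1/333$, which also holds if $\alpha>\frac12$.

Finally, $B\le2.39\,n\log_2K$, so

$$m\le333\,nB\le800\,n^2\log_2K .$$

The proof also covers randomized estimators. Average $h_k$ over the seed, and in Step 4 condition also on the seed used for $\theta$. ∎

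## B Theorem 2, the upper bounds, and Corollary 1

We use Fan's minimax theorem [7] in the following form. Let $\mathcal Q$ be a compact convex set and $\mathcal L$ a convex set. Suppose $G(q,\Lambda)$ is concave and upper semicontinuous in $q$, and convex in $\Lambda$. Then $\max_q\inf_\Lambda G=\inf_\Lambda\max_qG$.

**Existence of $q$.** If there is no separated pair, any $q$ satisfies (2). Otherwise, the scores form a compact subset of a finite-dimensional space, and $\Gamma_\varphi(f,g)$ is continuous in $\varphi$. Let $\mathcal Q$ be the probability measures on scores, with the weak topology, and put

$$G(q,\Lambda)=\int\mathbb E_\Lambda\exp\big(m\Gamma_\varphi(f,g)\big)\,q(d\varphi).$$

Since $m>d$, no $\Lambda$ is $m$-confusable, so $\max_qG(q,\Lambda)>e$ for every $\Lambda$. Fan's theorem gives (2).

**The set $\widehat{\mathcal F}$ contains no separated pair.** Let $(f,g)$ be separated. The product of the integrands of $W_f^+$ and $W_g^-$ is $\exp(n\Gamma_\varphi(f,g))$, whatever the data. We have $n/(2m)=\log(2/\delta)\ge1$. The Cauchy–Schwarz inequality, Jensen's inequality and (2) give

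$$W_f^+W_g^-\ge\Big(\int e^{n\Gamma_\varphi(f,g)/2}\,dq\Big)^2\ge\Big(\int e^{m\Gamma_\varphi(f,g)}\,dq\Big)^{n/m}\ge(2/\delta)^2 .$$

So $f$ and $g$ cannot both lie in $\widehat{\mathcal F}$.

**The true function is kept.** Let the rewards have any distribution on $[0,1]$ with mean $f$, and put $X=\varphi(x,a,r)-\mathbb E_f\varphi$. Since $\varphi$ is affine in $r$ and $\mathbb E[r^2|x,a]\le f(x,a)$, we have

$$\mathbb EX=0,\qquad\mathbb EX^2\le\operatorname{Var}_f\varphi,\qquad|X|\le1 .$$

The inequality $e^s\le1+s+s^2$ for $s\le1$ gives $\mathbb Ee^{\pm X}\le\exp(\operatorname{Var}_f\varphi)$. By independence, $\mathbb EW_f^\pm\le1$. Markov's inequality then gives $f\in\widehat{\mathcal F}$ with probability at least $1-\delta$.

On this event, $\hat v_{\rm MIX}\ge v(f)-\varepsilon(f)$ by definition. For every $g\in\widehat{\mathcal F}$, the pair $(f,g)$ is not separated, so $v(g)-\varepsilon(g)\le v(f)+\varepsilon(f)$. Hence $\hat v_{\rm MIX}\le v(f)+\varepsilon(f)$. The estimator is measurable because each $W_g^\pm$ is continuous in the rewards. This proves Theorem 2.

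Taking $\delta=0.1$ and using $2\log20<6$ gives $n^*\le\lceil6d\rceil\le7d$. The same proof applies in the setting of Theorem 4, where the record has law exactly $P_f$. ∎

**Proof of Corollary 1.** Condition on the contexts. Then $q$ is fixed and the records are independent. Let $e_i$ and $s_i^2$ be the mean and variance of $\varphi$ given context $x_i$, under Bernoulli rewards with mean $f$. As above,

$$\mathbb E\exp\big(\pm(\varphi(x_i,a_i,r_i)-e_i)\big)\le\exp(s_i^2).$$

When $\mathbb E_f$ and $\operatorname{Var}_f$ are computed with the empirical context distribution, we have $\sum_ie_i=n\mathbb E_f\varphi$ and $\sum_is_i^2\le n\operatorname{Var}_f\varphi$. So again $\mathbb EW_f^\pm\le1$. With probability at least $1-\delta$, MIX is therefore within $\varepsilon$ of

$$\frac1n\sum_i\sum_a\pi(a|x_i)f(x_i,a).$$

By Hoeffding's inequality, this average is within $\sqrt{\log(2/\delta)/(2n)}$ of $v(f)$ with probability at least $1-\delta$. The lower bound follows by applying Theorem 1 to each $\mathcal D_x$. ∎

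## C Propositions 1 and 2

**Proof of Proposition 1.** For $c>0$, consider the condition

$$\mathbb E_\Lambda\exp\Big(m\big(\langle w,g-f\rangle-c\|w\|^2\big)\Big)\le e\qquad\text{for all }w .$$

Replacing $w$ by $w/m$ shows that this is the condition defining $d_2$, at level $m/c$.

For a score $\varphi=u+wr$, we have $\mathbb E_g\varphi-\mathbb E_f\varphi=\langle w,g-f\rangle$. We also have $\operatorname{Var}_f\varphi\ge\mathbb E_\nu[w^2f(1-f)]\ge\frac3{16}\|w\|^2$, and likewise for $g$. Hence $\Gamma_\varphi\le\langle w,g-f\rangle-\frac38\|w\|^2$, which gives $d\ge\frac38d_2$.

Conversely, clipping $w$ to $[-1,1]$ can only increase $\langle w,g-f\rangle-\frac12\|w\|^2$, because $|g-f|\le1$. For $|w|\le1$, the score $\varphi=\frac12+w(r-\frac12)$ has variance at most $\frac14\|w\|^2$ under both laws. So $\Gamma_\varphi\ge\langle w,g-f\rangle-\frac12\|w\|^2$, which gives $d_2\ge2d$. ∎

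**Proof of Proposition 2(a).** Let $\Lambda$ be $m$-confusable. Some pair of the convex pieces contains $(f,g)$ with probability at least $J^{-2}$. Condition on this event, and let $(\bar f,\bar g)$ be the conditional mean. This pair lies in $\mathcal F$. It is separated because $v$ is linear and $\varepsilon$ is constant on each piece.

Since variance is concave in the law, $\Gamma_\varphi$ is convex in $(f,g)$. Jensen's inequality and (1) give

$$m\Gamma_\varphi(\bar f,\bar g)\le B:=1+2\log J\qquad\text{for every score }\varphi .$$

Let $p$ and $p'$ be the mass functions of $P_{\bar f}$ and $P_{\bar g}$, and put $\Delta=\sum(p'-p)^2/(p'+p)$, with $0/0=0$. The score $\varphi=\frac12+\frac{p'-p}{2(p'+p)}$ has mean difference $\Delta/2$, and its two variances sum to at most $\Delta/4$. Hence $\Delta\le4B/m$.

The affinity $\beta=\sum\sqrt{pp'}$ satisfies $1-\beta\le\Delta/2$. Therefore

$$\mathrm{TV}(P_{\bar f}^n,P_{\bar g}^n)^2\le1-\beta^{2n}\le4nB/m .$$

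An accurate estimator forces this total variation distance to be at least $0.8$. So $n\ge0.16\,m/B\ge m/(7B)$. ∎

**A family of examples.** For (b) and (c), let $\mathcal D_x$ be uniform on $N$ contexts. Let $\mu$ always play action 1, let $\pi$ always play action 2, and let $\varepsilon=\frac14$. Given $\Theta_0,\Theta_1\subseteq[\frac14,\frac34]^N$, the class consists of all $f$ such that, for some $b\in\{0,1\}$,

$$f(\cdot,1)\in\Theta_b\qquad\text{and}\qquad f(\cdot,2)\equiv b .$$

Then $v(f)=b$, and the separated pairs are those with $v(f)=0$ and $v(g)=1$.

**Lemma 1.** *Suppose $\Theta_0$ contains only the constant $\frac12$, and every coordinate of every element of $\Theta_1$ is at distance at least $\gamma$ from $\frac12$. Then $n^*\le C\sqrt N/\gamma^2$.*

*Proof.* Put $s_i=2r_i-1$ and $\tau=\frac1N\sum_x(2f(x,1)-1)^2$. Then $\tau=0$ if $b=0$, and $\tau\ge4\gamma^2$ if $b=1$. The statistic

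$$U=N\binom n2^{-1}\sum_{i<j}\mathbf 1(x_i=x_j)\,s_is_j$$

has mean $\tau$. Its kernel $N\mathbf 1(x=x')ss'$ has second moment at most $N$. The conditional mean of the kernel given one record has second moment at most $\tau$. The variance formula for U-statistics [11] gives

$$\operatorname{Var}U\le(N+2n\tau)\Big/\binom n2 .$$

By Chebyshev's inequality, $\mathbf 1(U>2\gamma^2)$ equals $b$ with probability at least $0.9$ once $n\ge C\sqrt N/\gamma^2$. ∎

**Proof of Proposition 2(b).** Take $\Theta_0=\{\frac12\}$ and $\Theta_1=\{\frac14,\frac34\}^N$. Lemma 1 gives $n^*\le C\sqrt N$. For $g$ uniform on $\Theta_1$,

$$\mathbb E\exp\langle w,g-f\rangle=\prod_x\cosh\frac{w(x,1)}{4N}\le\exp\frac{\|w\|^2}{32N}.$$

So $d_2\ge32N$, and Proposition 1 gives $d\ge12N$. ∎

**Proof of Proposition 2(c).** Let $L=\lceil\log_2N\rceil+6$, and put

$$E_b=\Big\{\tfrac12+\tfrac j{4L}:\ 0\le j\le L,\ j\equiv b\pmod 2\Big\}.$$

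The hard problem has $\Theta_b=E_b^N$. The easy problem has $\Theta_0=\{\frac12\}$ and $\Theta_1=\frac12+(E_1^N-E_0^N)$. The two sets of differences coincide. Lemma 1 with $\gamma=1/(4L)$ gives $n^*\le C\sqrt N\log^2N$ for the easy problem.

For the hard problem, use Bernoulli rewards. Draw $j$ independently at each context from the binomial distribution $\mathrm{Bin}(L,\frac12)$ conditioned on parity $b$. For every polynomial $p$ of degree less than $L$, we have $\sum_j(-1)^j\binom Ljp(j)=0$. The two priors therefore have the same moments of every order below $L$.

Given the contexts, the two laws of the rewards are thus identical unless some context occurs at least $L$ times. For $n\le N$, this happens with probability at most

$$N\binom nLN^{-L}\le N(e/L)^L\le N2^{-L}\le\frac1{64}.$$

The two mixtures are within $1/64$ in total variation, so no estimator succeeds with $n\le N$ records. ∎

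## D Proof of Theorem 3

**Upper bound.** Assume that $c=c_{3\eta}$ is finite. For each pair $(f,g)$, the set $\{w:\langle w,g-f\rangle\ge3\eta\}$ is closed. Its probability is therefore upper semicontinuous in the measure. Fan's theorem gives a probability measure $q$ on $[-1,1]^{\mathcal X\times\mathcal A}$ under which this set has mass at least $e^{-c}$, for every separated pair.

Let $\hat m(w)=\frac1n\sum_iw(x_i,a_i)r_i$, computed from the corrupted log, and put

$$\widehat{\mathcal F}=\Big\{f\in\mathcal F:\ q\big(w:|\hat m(w)-\langle w,f\rangle|\ge\tfrac32\eta\big)<\tfrac12e^{-c}\Big\}.$$

If $\langle w,g-f\rangle\ge3\eta$, then $\hat m(w)$ is at distance at least $\frac32\eta$ from one of $\langle w,f\rangle$ and $\langle w,g\rangle$. So $\widehat{\mathcal F}$ contains no separated pair.

Corruption changes each $\hat m(w)$ by at most $\eta$. On the clean log, Hoeffding's inequality bounds the probability of a deviation of at least $\eta/2$ by $2e^{-n\eta^2/8}$, for each $w$. Integrate over $q$ and apply Markov's inequality. The true $f$ then lies in $\widehat{\mathcal F}$ under every corruption, except with probability at most $4e^{c-n\eta^2/8}$. This is below $0.1$ when $n\ge8(c+4)/\eta^2$. As in Appendix B, the estimate $\sup_{f\in\widehat{\mathcal F}}(v(f)-\varepsilon(f))$ is then accurate.

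**Lower bound.** Let $\hat v$ succeed with $n$ records, and put $k=\lfloor\eta n\rfloor$. Restrict attention to Bernoulli rewards and binary corruptions. For a log $S$, let $U(S)$ and $L(S)$ be the largest and smallest values of $\hat v$ over all ways of flipping at most $k$ rewards.

Fix any $\Lambda$. Draw $(f,g)\sim\Lambda$ and $S'\sim P_f^n$, and put $\theta=U(S')$. Let $D(S)$ be the number of reward flips needed to turn $S$ into a log with $U\le\theta$, capped at $2k+1$. Flipping one reward changes $D$ by at most 1.

If $S\sim P_f^n$, then $U(S)\le\theta$ with probability at least $\frac12$, by symmetry. Hence $\mathbb ED(S)\le\frac12(2k+1)$.

If $S\sim P_g^n$, then $L(S)>\theta$ with probability at least $0.81$. In that case, any log $S''$ within $2k$ flips of $S$ shares a corruption with $S$. Therefore $U(S'')\ge L(S)>\theta$, and $D(S)=2k+1$.

The two expectations of $D$ thus differ by at least $0.31(2k+1)\ge0.31\eta n$.

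Now change the laws of the $n$ records from $P_f$ to $P_g$, one at a time. At some position $i$, the expectation of $D$ increases by at least $0.31\eta$. Given the other records and $S'$, let $w(x,a)\in[-1,1]$ be the value of $D$ with $(x,a,1)$ in position $i$, minus its value with $(x,a,0)$ there. The increase at position $i$ equals $\mathbb E\langle w,g-f\rangle$. Since $\langle w,g-f\rangle\le1$,

$$\Pr\big(\langle w,g-f\rangle\ge\eta/4\big)\ge0.06\,\eta .$$

The function $w$ is determined by $2n-1$ reward bits, together with contexts and actions that are independent of $(f,g)$. A union bound over the bits gives

$$0.06\,\eta\le2^{2n-1}\max_w\Lambda\big(\langle w,g-f\rangle\ge\eta/4\big).$$

Taking the infimum over $\Lambda$ yields $c_{\eta/4}\le2n+\log(9/\eta)$. ∎
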